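# RELATIVE ERRORS OF CONSTRAINED BOOTSTRAP TESTS AND THEIR ITERATES AT EXPONENTIALLY SMALL LEVELS

Claude

*Autonomous unpublished manuscript*

A small bootstrap $p$-value can be trusted only if the null probability of obtaining it is correspondingly small. We find this probability for one-sided tests based on a Studentized analytic function of means, when resampling is from the nonparametric maximum likelihood estimate under the hypothesis. Let the nominal level be $\alpha=1-\Phi(x)$, and suppose that the distribution is not carried by the zeros of a cubic. For sub-Gaussian observations, and for a Studentized mean whenever all moments are finite, the ratio of actual to nominal level is $\exp(-c_1x^6/n^2)+o(1)$, uniformly for $0\le x\le\eta\sqrt n$, where $c_1,\eta>0$ depend on the distribution. So the test is asymptotically exact for $x=o(n^{1/3})$ and conservative from there down to levels $e^{-cn}$. For bounded observations satisfying a similar nondegeneracy condition, each iteration doubles the order of the error, and the exact range for $k$ rounds is $x=o(n^{1/2-1/(3\cdot2^k)})$. For bounded observations we also show that the iterates approach the empirical likelihood test, and that no other analytic choice of null resampling distribution is valid at exponentially small levels for all analytic statistics. Cramér's condition is not needed.

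*AMS subject classifications.* Primary 62G09, 60F10; secondary 62E20.

*Key words and phrases.* Large deviations, smooth functions of means, prepivoting, empirical likelihood, saddlepoint approximation.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from an unknown distribution $F$ on $\mathbf R^d$ with mean $\mu$, and suppose that a Studentized statistic is used to test $f(\mu)=0$ against $f(\mu)>0$. The bootstrap supplies a $p$-value, $p$ say. At small levels, such as those forced by testing many hypotheses at once, the quantity of interest is

$$\frac{\Pr(p\le\alpha)}{\alpha},\qquad \alpha=1-\Phi(x).\tag{1.1}$$

We want to know for which $x$ this ratio is near 1, and whether the test remains safe for larger $x$.

Jing, Feuerverger and Robinson (1994) showed that bootstrap and empirical saddlepoint approximations to a tail probability have relative error $O_p((1+x)^3/n)$ for $x=o(n^{1/3})$. That result describes typical samples, whereas (1.1) depends on the rare samples which lead to rejection. Robinson and Skovgaard (1998) bounded the probability of the exceptional samples, assuming a moment generating function and, for the bootstrap, Cramér's condition. Their bound is as small as the tail itself for $x$ up to about $n^{1/6}$. For bounded observations, Fan, Hall and Yao (2007) justified bootstrap calibration of Student's statistic for $x=o(n^{1/4})$. Liu and Shao (2014) reached the same range for false discovery rates with sub-Gaussian or truncated observations; see also Delaigle, Hall and Jin (2011).

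These papers resample with equal weights. An established alternative is to weight the observations so that the hypothesis holds, as in Efron (1981), DiCiccio and Romano (1990), Hall and Presnell (1999) and Brown and Newey (2002). The resulting $p$-value may itself be bootstrapped, following Beran (1988). Lee and Young (2003) showed that at a fixed level one weighted iteration does the work of two ordinary ones.

Here we determine (1.1) for $0\le x\le\eta\sqrt n$ when the weights are those of empirical likelihood [Owen (1988)]. After $k$ rounds of resampling it equals

$$\exp\{-c_kn(x/\sqrt n)^{3\cdot2^k}\}+o(1),\qquad c_k>0,\tag{1.2}$$

uniformly in $x$, provided that $f$ is analytic and no nonzero polynomial of degree at most $3\cdot2^{k-1}$ vanishes almost surely. The exact ranges of accuracy are therefore $o(n^{1/3})$, $o(n^{5/12})$, $o(n^{11/24}),\dots$, and beyond them the test is conservative. For $k\ge2$ we assume bounded observations. For $k=1$ we need only $\mathrm Ee^{c|X|^2}<\infty$, which is the moment condition of Robinson and Skovgaard for a Studentized statistic. For Student's statistic itself, finiteness of all moments suffices, so that lognormal data are covered without truncation. In particular, Bonferroni's rule with a single bootstrap controls the familywise error asymptotically for as many as $e^{cn}$ tests with null distribution $F$, however they depend on each other.

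The explanation lies in how a false rejection occurs. Under $F$, the likeliest way to obtain a large empirical likelihood ratio is for the sample to resemble $(1+\lambda u)F$, where $u$ is the influence function of the parameter. The constrained estimate computed from this distribution is $F$ itself. The resampling distribution is thus nearly correct on the samples that matter, and the error which remains is quadratic and of one sign. As a result, iteration behaves like Newton's method.

The large deviation optimality of likelihood ratios of this kind is due to Hoeffding (1965) and Kitamura (2001); see also Mykland (1999). Robins, van der Vaart and Ventura (2000) found a related conservatism of parametric plug-in $p$-values at fixed levels.

Section 2 proves (1.2), first for bounded and then for unbounded observations, from four lemmas. Section 3 concerns bounded observations only. It shows that about $\log_2\log n$ rounds reproduce the empirical likelihood test, and that other null weights, including exponential tilting, can give levels which are much too large. The lemmas are proved in Section 4.

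## 2. Main results.

### 2.1. *Notation.*

Throughout, $F$ has a nonsingular covariance matrix, $f$ is real analytic near $\mu$, $f(\mu)=0$ and $f'(\mu)\ne0$. The hypothesis is represented by a compact set $M\subset\mathbf R^d$ which coincides with $\{f=0\}$ near $\mu$. For a *Studentized mean* we have $d=1$, $f(x)=x$ and $M=\{0\}$. Positive constants $c$, $C$ and $\eta$ may depend on $F$, $f$ and $M$, and on $k$ when $k$ is fixed.

Write $Pg=\int g\,dP$, $D(Q|P)=Q\log(dQ/dP)$, $\bar\Phi=1-\Phi$ and $\alpha(a)=\bar\Phi(\sqrt n\,a)$. From now on $x$ denotes a point of $\mathbf R^d$. If $P$ has mean $\mu_P$ and covariance matrix $V_P$, put

$$\theta(P)=f(\mu_P),\qquad \sigma_P^2=f'(\mu_P)^TV_Pf'(\mu_P),\qquad u_P(x)=f'(\mu_P)^T(x-\mu_P)/\sigma_P .$$

The test statistic is $T_0=\theta(F_n)/\sigma_{F_n}$, where $F_n$ is the empirical distribution.

Let the probabilities $\omega_1,\dots,\omega_n$ maximize $\prod\omega_i$ subject to $\sum\omega_iX_i\in M$, and let $\hat F$ put mass $\omega_i$ at $X_i$. The signed root $r_n$ of the empirical likelihood ratio has the sign of $f(\bar X)$ and satisfies $nr_n^2/2=-\sum\log(n\omega_i)$. Define

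$$p_0=\bar\Phi(\sqrt n\,T_0),\qquad p_{k+1}={\Pr}^*(p_k^*\le p_k),\tag{2.1}$$

where $p_k^*$ is computed from a sample of size $n$ from $\hat F$. Thus $p_1$ is the constrained bootstrap-$t$ $p$-value and $p_2$ is the double bootstrap $p$-value. Where a definition fails or the maximizer is not unique, any measurable choice may be made.

The influence function of a functional $G$ at $P$ is denoted by $\dot G_P$, and is normalized by $P\dot G_P=0$. With $z=P(xu_P)$, define

$$\begin{aligned}
b_0(P)&=-\tfrac13Pu_P^3-\tfrac12z^Tf''(\mu_P)z/\sigma_P,\\
b_{k+1}(P)&=-\tfrac12P\psi_k^2,\qquad \psi_k=\dot b_{k,P}-P(\dot b_{k,P}u_P)u_P .
\end{aligned}\tag{2.2}$$

Put $m_k=3\cdot2^k$ and $c_k=-b_k(F)$. We shall see that $b_k$ is an analytic function of the moments of order at most $m_k$. For a Studentized mean, with $u=u_F$ and $\mu_l=Fu^l$,

$$c_1=\tfrac1{18}F\bigl\{u^3-\tfrac32\mu_3u^2-(\mu_4-\tfrac32\mu_3^2)u+\tfrac12\mu_3\bigr\}^2,$$

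which is $1/3$ for the normal distribution.

### 2.2. *Bounded observations.*

**THEOREM 1.** *Let $X$ be bounded and fix $k\ge1$. There is an $\eta>0$ such that, as $n\to\infty$, uniformly in $0\le a\le\eta$,*

$$\log\frac{\Pr(p_k\le\alpha(a))}{\alpha(a)}=-c_kna^{m_k}+O\bigl(na^{m_k+1}+a+n^{-1/2}\bigr).\tag{2.3}$$

*If no nonzero polynomial of degree at most $m_k/2$ vanishes almost surely, then $c_k>0$ and $\eta$ can be chosen so that*

$$\sup_{0\le a\le\eta}\left|\frac{\Pr(p_k\le\alpha(a))}{\alpha(a)}-\exp(-c_kna^{m_k})\right|\to0.\tag{2.4}$$

The proof uses a class of functionals which is preserved by bootstrapping. For use in Section 2.3 we keep track of the size of the sample space $\mathcal X=\{|x|\le B\}$, where $B\ge2$. If $X$ is bounded, fix $B$ so that $\mathcal X$ carries $F$, and put $F_B=F$. Otherwise $F$ will have all its moments and $B$ will be large. We then obtain $F_B$ by conditioning $F$ on $\mathcal X$ and multiplying by the affine density which restores the mean $\mu$. The letter $K$ stands for $B^C$, where $C$ is a sufficiently large constant, not the same at each appearance. Constants implied by $O(\cdot)$ may be of the form $K$.

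Let $\mathcal H$ be the space of complex functions $h$ on $\mathcal X$, normed by the $L^2$ Sobolev norm of order $d$ of $x\mapsto h(Bx)$ on the unit ball. It is a Hilbert space in which $\sup|h|\le C\|h\|$ and $\|gh\|\le C\|g\|\|h\|$ [Adams and Fournier (2003), Chapter 4]. Measures on $\mathcal X$ belong to its dual, with norm at most $C$ times their total variation. We let $P$ and $Q$ range over all elements of the dual with $P1=Q1=1$, and define $hP$ by $(hP)g=P(hg)$. For a sample from a probability measure $P$ on $\mathcal X$, Hoeffding's inequality in Hilbert space [Pinelis (1994), Theorem 3.5] gives

$$\Pr\Bigl(\Bigl\|\sum_{i=1}^n(\delta_{X_i}-P)\Bigr\|\ge y\sqrt n\Bigr)\le2e^{-cy^2}.\tag{2.5}$$

Call a map between complex Banach spaces *tame* at a point if it is holomorphic and bounded by $K$ on the ball of radius $1/K$ about that point. The exponent in $K$ must not depend on $B$ or on any other index of the map. For fixed $B$, a single map is tame if it is analytic. By Cauchy's estimates, tameness is preserved by differentiation and composition, by division by a variable on whose zero set the map vanishes, and by taking reciprocals or square roots of functions of modulus at least $1/K$. By the contraction principle, implicit functions are tame when the inverse of the relevant derivative has norm at most $K$. All our maps are real at real arguments.

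We need three lemmas, which are proved in Section 4. The first uses the constrained estimate and the signed root as coordinates.

**LEMMA 1.** *The equations*

$$Q=(1+\lambda u_P)P,\qquad\theta=\theta(P),\qquad r^2/2=Q\log(1+\lambda u_P),$$

*with $r=\lambda+O(\lambda^2)$, define a change of variables between $(Q,\theta)$ and $(P,r)$ which is tame in both directions at $(F_B,0)$. If $Q$ is a probability measure within $1/K$ of $F_B$ and $\theta=0$, then $P$ is the unique minimizer of $D(Q|P')$ over probability measures $P'\ll Q$ with mean in $M$, and the minimum is $r^2/2$.*

In particular, $(F_n,0)$ has coordinates $(\hat F,r_n)$ when $F_n$ is close to $F_B$. The second lemma is a first order saddlepoint approximation for functionals. Its proof is by Cramér's method of tilting; for functions of finitely many means, compare Jing and Robinson (1994).

**LEMMA 2.** *Let $G$ be tame at $P$, where $\|P\|\le K$, $G(P)=0$ and $s^2=P\dot G_P^2$ satisfies $|s^2-1|\le\frac12$.*

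(a) *For $|a|\le1/K$, the equations*

$$h=t\dot G_Q,\qquad G(Q)=a,\qquad\text{where }Q=e^hP/Pe^h,\tag{2.6}$$

*have a locally unique solution $(h,t)=O(a)$. The rate $I=-\log Pe^h$ equals $w(a)^2/2$, where $w(a)=a/s+O(a^2)$ is tame, jointly with any parameters on which $P$ and $G$ depend tamely.*

(b) *If $P$ is a probability measure and $0\le a\le 1/K$, then $I\le D(Q'|P)$ for every probability measure $Q'$ with $\|Q'-P\|\le1/K$ and $G(Q')\ge a$.*

(c) *Let $P_n$ be the empirical distribution of a sample of size $n\ge2$ from a probability measure $P$. Let $S$ be a statistic such that $|S-G(P_n)|\le\kappa/n$ whenever $\|P_n-P\|\le\Delta$, where $\Delta\le1/K$ and $n\Delta^2\ge K(\kappa+\log n)$. Then, for $|a|\le\Delta/K$,*

$$\Pr(S\ge a)=\bar\Phi\bigl(\sqrt n\{w(a)+O((1+\kappa)/n)\}\bigr).$$

A *root* is a function $T(P,r)=r+O(r^2)$ which is tame at $(F_B,0)$. By Lemma 1 it is also a function of $(Q,\theta)$. Write $w_T(P,a)$ for the function $w$ obtained at $P$ from the functional $Q\mapsto T$ with $\theta=\theta(P)$ held fixed.

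**LEMMA 3.** *For the root $T=r$ we have $w_T(P,a)=a$. If $T=r+r^{m-1}b(P)+O(r^m)$ is a root with $m\ge3$, and $\psi=\dot b_P-P(\dot b_Pu_P)u_P$, then*

$$w_T(P,T(P,r))=r-\tfrac12r^{2m-1}P\psi^2+O(r^{2m}).$$

**PROOF OF THEOREM 1.** Extend $T_0$ by putting $T_0=(\theta(Q)-\theta)/\sigma_Q$. Let $\gamma=Pu_P^3$ and $\beta=z^Tf''(\mu_P)z/\sigma_P$. Since $\mu_Q=\mu_P+\lambda z$ and $V_Pf'(\mu_P)=\sigma_Pz$,

$$\begin{aligned}
\theta(Q)-\theta&=\sigma_P(\lambda+\beta\lambda^2/2)+O(\lambda^3),\\
\sigma_Q^2&=\sigma_P^2\{1+(\gamma+2\beta)\lambda\}+O(\lambda^2),\\
r&=\lambda-\gamma\lambda^2/6+O(\lambda^3).
\end{aligned}$$

Hence $T_0=r+r^2b_0(P)+O(r^3)$. Define $T_{k+1}(P,r)=w_{T_k}(P,T_k(P,r))$. By Lemmas 2(a) and 3 these are roots, with

$$T_k=r+r^{m_k-1}b_k(P)+O(r^{m_k}).\tag{2.7}$$

Write $p_k=\bar\Phi(\sqrt n\,S_k)$. We claim that, for every sample in $\mathcal X$,

$$|S_k-T_k(\hat F,r_n)|\le\kappa_k/n\qquad\text{if }\|F_n-F_B\|\le\Delta_k.\tag{2.8}$$

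This holds with $\kappa_0=0$ and $\Delta_0=1/K$. Suppose that it holds for $k$ and that $n\Delta_k^2\ge K(\kappa_k+\log n)$. If $\|F_n-F_B\|\le\Delta_k/K$, then $\hat F$ is within $\Delta_k/2$ of $F_B$. We may therefore apply Lemma 2(c) to a resample, with $P=\hat F$, $G=T_k$, $S=S_k^*$, $\Delta=\Delta_k/2$ and $a$ equal to the observed $S_k$. Since $w$ has derivative at most $K$, this proves (2.8) for $k+1$, with

$$\kappa_{k+1}=K(1+\kappa_k),\qquad\Delta_{k+1}=\Delta_k/K.\tag{2.9}$$

For fixed $k$, all the conditions on $n$ are met when $n\ge K$.

Now apply Lemma 2(c) to a sample from $F_B$. By (2.7) and Lemma 3,

$$w_{T_k}(F_B,a)=a-b_k(F_B)a^{m_k-1}+O(a^{m_k}).$$

The function $\log\bar\Phi(y)+y^2/2$ has derivative bounded by $C/(1+|y|)$ on $y\ge-1$. So, for $0\le a\le1/K$ and $n\ge K$,

$$\log\frac{F_B^{\,n}(p_k\le\alpha(a))}{\alpha(a)}=b_k(F_B)na^{m_k}+O\bigl(na^{m_k+1}+a+n^{-1/2}\bigr).\tag{2.10}$$

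For fixed $B$ this is (2.3).

To see that $c_k>0$, we show by induction that $b_k(P)$ is the sum of $\varepsilon_kPu_P^{m_k}$, for a constant $\varepsilon_k\ne0$, and an analytic function of moments of order less than $m_k$. This is true with $\varepsilon_0=-1/3$. Suppose it true for $k$. As $u_P$ involves only the first two moments, $\psi_k$ equals $\varepsilon_ku_P^{m_k}$ plus a polynomial of lower degree, whose coefficients involve moments of order at most $m_k+1$. The assertion follows for $k+1$, with $\varepsilon_{k+1}=-\varepsilon_k^2/2$. In particular $\psi_{k-1}$ is a nonzero polynomial of degree $m_k/2$, and so $c_k=F\psi_{k-1}^2/2>0$.

Finally, for $a\le n^{-1/(m_k+2)}$ the remainder in (2.3) tends to zero. For larger $a$, both terms in (2.4) tend to zero if $\eta$ is small. □

**REMARK.** Theorem 1 also holds for the empirical saddlepoint $p$-value $\bar\Phi(\sqrt n\,T_k(\hat F,r_n))$, which satisfies (2.8) with $\kappa_k=0$ and requires no simulation.

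### 2.3. *Unbounded observations.*

The chance of one large observation can be far greater than $\alpha$, so such samples cannot simply be set aside.

**THEOREM 2.** *Suppose that no nonzero polynomial of degree at most $3$ vanishes almost surely, and that either*

(i) *$\mathrm E\exp(c|X|^2)<\infty$ for some $c>0$, or*

(ii) *$T_0$ is a Studentized mean and all moments of $X$ are finite.*

*Then $c_1>0$, and there is an $\eta>0$ such that*

$$\sup_{0\le a\le\eta}\left|\frac{\Pr(p_1\le\alpha(a))}{\alpha(a)}-\exp(-c_1na^6)\right|\to0.$$

For the proof, write $\alpha=\alpha(a)$ and put

$$a_*=\max(a,n^{-1/2}),\qquad B=a_*^{-\varepsilon},\qquad\rho=a_*^{1/2},\qquad\delta=a_*^{40}.$$

Choose $\varepsilon>0$ so small that each of the finitely many factors $K$ in the argument is at most $a_*^{-1/8}$. By taking $\eta$ small and $n$ large we make $a_*$ as small as we please. In case (i), let $\zeta(x)=c_0|x|^2$, where $c_0>0$ is such that $\mathrm Ee^{2\zeta(X)}<\infty$. In case (ii), let $\zeta(x)=4\log(1+|x|)$.

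Let $J=\{i:|X_i|>B\}$, $j=|J|$, $n'=n-j$ and $Z=\sum_J\zeta(X_i)$, so that $j\le Z/4$. Let $Q$ be the empirical distribution of the other $n'$ observations. On the event

$$E=\{Z\le n\rho^2,\ \|Q-F_B\|\le\rho\},$$

let $(P,r)$ be the coordinates of $(Q,0)$. The next lemma, proved in Section 4.3, limits what the large observations can contribute to a rejection.

**LEMMA 4.** *Under the conditions of Theorem 2, if $a_*$ is sufficiently small, $E$ occurs and $p_1\le\alpha$, then*

$$n'r^2/2\ge\log(1/\alpha)+cna^{12}-Z-2\log n.$$

**PROOF OF THEOREM 2.** The argument for $c_1>0$ is unchanged. The tail moments of $F$ decrease faster than any power of $B$. We may therefore assume that $\mathrm E(e^{\zeta(X)};|X|>B)\le\delta$, that $|b_1(F_B)+c_1|\le\delta$, and that the restriction of $F$ to $\mathcal X$ has density between $e^{-\delta}$ and $e^\delta$ with respect to $F_B$. Then (2.10) gives

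$$\Pr(p_1\le\alpha,\ j=0)/\alpha=\exp\{-c_1na^6(1+\vartheta_1)+\vartheta_2\},\qquad|\vartheta_1|,|\vartheta_2|\le a_*^{1/2}.$$

Considering $a\le n^{-1/7}$ and $a>n^{-1/7}$ separately, we see that this is $\exp(-c_1na^6)+o(1)$ uniformly. It remains to show that $\Pr(p_1\le\alpha,\ j\ge1)=o(\alpha)$ uniformly.

We have $\mathrm Ee^Z\le e^{n\delta}$ and $\mathrm E(e^Z;j\ge1)\le n\delta e^{n\delta}$. By Markov's inequality and (2.5), the complement of $E$ has probability at most $3\exp(-cna_*)$. This is $o(\alpha)$ for small $\eta$, because $\alpha\ge cn^{-1/2}\exp(-na^2/2)$ and $na_*\ge\sqrt n$.

Given $J$ and the large observations, the others have joint density at most $e^{2n\delta}$ with respect to $F_B^{\,n'}$. On $E$ we have $|r|\le K\rho$ and $n'\ge n/2$. Lemma 2(c), applied to $r$ and to $-r$, and the first part of Lemma 3 give

$$F_B^{\,n'}\bigl(\|Q-F_B\|\le\rho,\ n'r^2/2\ge y\bigr)\le Ce^{-y}\qquad\text{for all real }y.$$

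Lemma 4 now yields

$$\frac{\Pr(p_1\le\alpha,\ j\ge1,\ E)}{\alpha}\le Cn^2e^{2n\delta-cna^{12}}\,\mathrm E(e^Z;j\ge1)\le Cn^3\delta\exp(3n\delta-cna^{12}).$$

For $a\le n^{-1/13}$ this is at most $Cn^{-1/13}$. For larger $a$ it is at most $Cn^3\exp(-cn^{1/13})$. □

## 3. The role of empirical likelihood.

In this section $X$ is bounded and $B$ is fixed.

### 3.1. *The limit of the iteration.*

We now allow $k$ to grow with $n$.

**THEOREM 3.** *Let $X$ be bounded. There is a constant $C$ such that, for large $n$ and $1\le k\le(\log n)/C$,*

$$\Pr\Bigl(\bigl|\bar\Phi^{-1}(p_k)-\sqrt n\,r_n\bigr|\le\sqrt n\,(C|r_n|)^{m_k-1}+C^kn^{-1/2}\Bigr)\ge1-2\exp(-n/C^k).$$

*If $k=\lceil\log_2\log n\rceil$, then for some $C'$ we have $\Pr(p_k\le\alpha(a))/\alpha(a)\to1$, uniformly in $0\le a\le(\log n)^{-C'}$.*

The additional fact required is proved in Section 4.2.

**LEMMA 5.** *For bounded $X$ there is a complex neighborhood of $(F,0)$, independent of $k$, on which every $T_k$ is holomorphic and $|T_k-r|\le1$.*

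**PROOF OF THEOREM 3.** Lemma 5, (2.7) and Schwarz's lemma give $|T_k-r|\le(C|r|)^{m_k-1}$. Lemma 5 also shows that the constants in (2.9) do not depend on $k$. So (2.8) holds with $\kappa_k=C_1^k$ and $\Delta_k=C_1^{-k}$ for some $C_1$, as long as $k\le(\log n)/C$. The first assertion follows from (2.5).

For $k=\lceil\log_2\log n\rceil$ we have $m_k-1\ge2\log n$, and hence $|S_k-r_n|\le2C_1^k/n$ when $\|F_n-F\|\le C_1^{-k}$. Here $C_1^k$ is at most a power of $\log n$. For $0\le a\le C_1^{-k}/C$, Lemma 2(c) with $G=r$ bounds the absolute logarithm of the ratio of levels by $CC_1^k(a+n^{-1/2})$. □

### 3.2. *Other weights.*

A *null rule* is a map $\pi(P,r)$, analytic at $(F,0)$, such that $\pi(P,0)=P$, $\theta(\pi)=\theta(P)$, and $\pi$ is a probability measure on $\mathcal X$ whenever $P$ is one and $r$ is real. We may use $\pi(\hat F,r_n)$ in place of $\hat F$ in (2.1). By Lemma 1, this describes any analytic way of adjusting $F_n$ to a hypothesized value of $\theta$ which makes no change when none is needed. Maximum likelihood is the rule $\pi(P,r)=P$.

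**THEOREM 4.** *Let $X$ be bounded.*

(a) *For a Studentized mean, use the exponential tilting weights $\omega_i\propto e^{-sX_i}$, with $s$ chosen so that $\sum\omega_iX_i=0$. Then (2.3) holds with $2k+3$ in place of $m_k$ and a coefficient $\tilde c_k$ in place of $c_k$. For each $k\ge1$ there are bounded distributions with $\tilde c_k<0$. In particular,*

$$\tilde c_1=(2\mu_5-5\mu_3\mu_4+\mu_3+3\mu_3^3)/12.$$

(b) *Let $\pi$ be a null rule for which $\pi(F,r)$ is not identically $F$. Then there is a root which, when used in place of $T_0$, makes $\Pr(p_1\le\alpha(a))/\alpha(a)$ grow exponentially in $n$ for every sufficiently small fixed $a>0$.*

Thus a single exponentially tilted bootstrap can exceed its nominal level by an unbounded factor once $\sqrt n\,a$ is of larger order than $n^{3/10}$. Applying (b) at each null distribution near $F$ shows that maximum likelihood is the only null rule which can be valid there for all roots.

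**PROOF OF THEOREM 4.** The proof of (2.8) applies to any initial root and any null rule, with the successor of $T$ now defined as $T^+=w_T(\pi,T(P,r))$. Let $T$ be as in Lemma 3, and suppose that $\pi=P+r^lv+O(r^{l+1})$ with $1\le l<m$. The solution of $T(\pi,\tilde r)=T(P,r)$ is $\tilde r=r-r^{m+l-1}v\dot b_P+O(r^{m+l})$. Lemma 3 at $(\pi,\tilde r)$ gives $T^+=\tilde r+O(r^{2m-1})$, so

$$T^+(P,r)=r-r^{m+l-1}v\dot b_P+O(r^{m+l}).\tag{3.1}$$

In (a), write $u=u_P$ and $\mu_i=Pu^i$. Then $d\pi/dP\propto(1+\lambda u)e^{-s'u}$, and the condition $\pi u=0$ gives $s'=\lambda-\mu_3\lambda^2/2+O(\lambda^3)$. Hence $l=2$ and $v=-\frac12(u^2-\mu_3u-1)P$. Starting from $m=3$ and $b=-\mu_3/3$, each round replaces $m$ by $m+2$ and $b$ by $\frac12P\{\dot b_P(u^2-\mu_3u-1)\}$. The expansion of the level follows as in (2.10). Since

$$\dot\mu_i=u^i-\mu_i-i\mu_{i-1}u-\tfrac12i\mu_i(u^2-1),$$

we obtain the stated value of $\tilde c_1$. In general $\tilde c_k$ is $2^{-k}\mu_{2k+3}/3$ plus a polynomial in lower moments, so it is nonzero for some bounded $F$. By induction it changes sign when $X$ is replaced by $-X$.

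In (b), write $\pi(F,r)=F+r^lv+O(r^{l+1})$ with $v\ne0$. Choose a real $g\in\mathcal H$ with $vg=-1$, and take $T=r+r^{l+1}Pg$. By (3.1), for small $a>0$ the solution of $T^+(F,r)=a$ has $0<r<a$. Apply Lemma 2(b), with $Q'$ the distribution having coordinates $(F,r)$. Since $D(Q'|F)=r^2/2$, we get $w_{T^+}(F,a)\le r<a$. Lemma 2(c) completes the proof. □

## 4. Proofs of the lemmas.

### 4.1. *Coordinates and tail probabilities.*

**PROOF OF LEMMA 1.** At $\lambda=0$ the derivative of $(P,\lambda)\mapsto(Q,\theta)$ has the inverse

$$d\lambda=(dQ)u_P-d\theta/\sigma_P,\qquad dP=dQ-(d\lambda)u_PP,\tag{4.1}$$

of norm at most $K$. Also $Q\log(1+\lambda u_P)=\lambda^2/2+O(\lambda^3)$. This proves the first assertion.

If $Q$ is a probability measure and $\theta=0$, then $P$ is a probability measure with mean in $M$, and $D(Q|P)=r^2/2$. Let $P'$ be a competitor with $D(Q|P')\le r^2/2$, and put $\varphi=dP'/dP$. Then

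$$D(Q|P')-D(Q|P)=Q(\varphi-1-\log\varphi)-\lambda P'u_P\ge\tfrac12D(P|P')-|\lambda P'u_P|.$$

By Pinsker's inequality $\mu_{P'}$ is close to $\mu$, so $f(\mu_{P'})=f(\mu_P)=0$. Taylor's theorem and Pinsker's inequality give $|P'u_P|\le C|\mu_{P'}-\mu_P|^2\le KD(P|P')$. For $|\lambda|<1/(2K)$ this forces $P'=P$. □

**PROOF OF LEMMA 2.** (a) The derivative of $(h,t)\mapsto(h-t\dot G_Q,G(Q))$ at the origin is

$$A(h,t)=\bigl(h-t\dot G_P,\ P(\dot G_Ph)\bigr),\tag{4.2}$$

whose inverse has norm at most $K$. So there is a tame solution, with $t=a/s^2+O(a^2)$ and $h=t\dot G_P+O(a^2)$. Since $Qh=0$, we have $I=Qh-\log Pe^h=a^2/(2s^2)+O(a^3)$. Take $w=a(2I/a^2)^{1/2}$.

(b) We have $D(Q'|P)=I+D(Q'|Q)+t(Q'-Q)\dot G_Q$. As $t\ge0$ and $G(Q')\ge G(Q)$, the last term is at least $-Kt\|Q'-Q\|^2$. For small $t$ it is outweighed by $D(Q'|Q)\ge c\|Q'-Q\|^2$.

(c) Let $U$ be the event $\|P_n-P\|\le\Delta$, and first take $0\le a\le2\Delta/K$, so that $\|Q-P\|\le\Delta/2$. Put $L=\sum\dot G_Q(X_i)$ and $N=n\|P_n-Q\|^2$. Changing the measure to $Q$ gives

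$$\Pr(G(P_n)\ge a,\ U)=e^{-nI}\,\mathrm E_Q\bigl(e^{-tL};\ G(P_n)\ge a,\ U\bigr).$$

On $U$ we have $|n\{G(P_n)-a\}-L|\le K_0N$, where $K_0$ bounds the second derivative of $G$. So the last expectation differs from $\mathrm E_Q(e^{-tL};L\ge0)$ by at most

$$Q^n(U^c)+\sum_{i\ge1}e^{tK_0i}\,Q^n\bigl(|L|\le K_0i,\ N\ge i-1\bigr).\tag{4.3}$$

The first term is at most $n^{-1/2}$, by (2.5). If $N\ge i-1$, then the sum of $\delta_{X_l}-Q$ over one of the two halves of the sample has norm at least $\frac12\{n(i-1)\}^{1/2}$. This has probability at most $Ce^{-ci}$. Given that half, the Berry–Esseen theorem for the other half bounds the probability of $|L|\le K_0i$ by $Ki/\sqrt n$. We may assume that $tK_0\le c/2$, and then (4.3) is $O(n^{-1/2})$.

The function equal to $e^{-ty}$ for $y\ge0$ and to zero elsewhere has total variation at most 2. A second use of the Berry–Esseen theorem therefore gives

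$$\mathrm E_Q(e^{-tL};L\ge0)=R(\tau)+O(n^{-1/2}),\qquad R(y)=e^{y^2/2}\bar\Phi(y),$$

where $\tau=t(nQ\dot G_Q^2)^{1/2}=\sqrt n\,w\{1+O(a)\}$. For $y\ge0$ we have $R(y)\ge c/(1+y)$ and $|yR'(y)/R(y)|\le1$. Hence

$$\Pr(G(P_n)\ge a,\ U)=\bar\Phi(\sqrt n\,w)\{1+O(a+n^{-1/2})\}.$$

By (2.5) and the conditions on $a$ and $\Delta$, we also have $\Pr(U^c)\le n^{-1/2}\bar\Phi(\sqrt n\,w)$.

The same proof applies with a strict inequality, and applying it to $-G$ gives the lower tail when $a\le0$. A relative error $\epsilon\le\frac12$ in the smaller normal tail at $y$ corresponds to a change of at most $C\epsilon/(1+|y|)$ in $y$. So, for either sign of $a$, both $\Pr(G(P_n)\ge a,\ U)$ and its sum with $\Pr(U^c)$ have the form $\bar\Phi(\sqrt n\{w(a)+O(1/n)\})$. Using these two expressions at $a+\kappa/n$ and $a-\kappa/n$, respectively, bounds $\Pr(S\ge a)$ below and above. □

### 4.2. *Quadratic convergence.*

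**PROOF OF LEMMA 3.** Let $Q_0$ have coordinates $(P,r)$, and hold $\theta=\theta(P)$ fixed. Under a variation of $Q_0$ we have $(dP)u_P=0$, because $\sigma_Pu_P$ is the influence function of $\theta(P)$. Differentiating the identity $P(\lambda u_P)=0$ then gives $P\,d(\lambda u_P)=0$. It follows that $d(r^2/2)=(dQ_0)\log(1+\lambda u_P)$, that is,

$$h_0:=r\dot r_{Q_0}=\log(1+\lambda u_P)-r^2/2.$$

Thus $(h_0,r)$ solves (2.6) for the functional $r$, with $Q=Q_0$ and $I=r^2/2$. This proves the first assertion.

For general $T$, the chain rule and (4.1) give

$$\dot T_{Q_0}=(\partial T/\partial r)\,\dot r_{Q_0}+r^{m-1}\psi+O(r^m).$$

We seek the zero $(h,t)$ of

$$\Psi_T(h,t)=\bigl(h-t\dot T_Q,\ T(Q)-T(Q_0)\bigr),\qquad Q=e^hP/Pe^h.$$

With $t_0=r/(\partial T/\partial r)$ we have $\Psi_T(h_0,t_0)=(-r^m\psi+O(r^{m+1}),0)$. Both $(h_0,t_0)$ and $(h,t)$ are $O(r)$, so the derivative of $\Psi_T$ on the segment joining them is $A+O(r)$. Here $A$ is given by (4.2) with $\dot G_P=u_P$. Since $P(u_P\psi)=0$, we have $A(\psi,0)=(\psi,0)$, and therefore

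$$g:=h-h_0=r^m\psi+O(r^{m+1}).$$

Now $Pe^h=Pe^{h_0}\,Q_0e^g$ and $Q_0h_0=Qh=0$. Consequently

$$I=r^2/2-\log Q_0e^g,\qquad Q_0g=t(Q_0-Q)\dot T_Q.\tag{4.4}$$

As $T(Q)=T(Q_0)$, Taylor's theorem shows that $Q_0g=O(|t|\,\|g\|^2)$. So $I=r^2/2-r^{2m}P\psi^2/2+O(r^{2m+1})$, and we take the square root. □

**PROOF OF LEMMA 5.** We use the device of Kolmogorov (1954), in which quadratic convergence compensates for a loss of domain at each step. Let $\Omega(\Delta)=\{\|P-F\|<\Delta,\ |r|<\Delta\}$. We claim that there is a $C_0$ with the following property, for all sufficiently small $\Delta$ and all $0<\delta\le\Delta/2$. If a root $T$ is holomorphic with $|T-r|\le\epsilon\le\delta^2/C_0$ on $\Omega(\Delta)$, then $T^+=w_T(P,T(P,r))$ extends holomorphically to $\Omega(\Delta-\delta)$ and satisfies

$$|T^+-r|\le C_0\epsilon^2/\delta^3.\tag{4.5}$$

Fix $(P,r)\in\Omega(\Delta-\delta)$ and consider the ball of radius $\delta/C$ about $(h_0,r)$. The map $\Psi_r$ vanishes at the center, and its derivative on the ball is as close as we please to the operator $A$ at $F$. By Cauchy's estimates, $\Psi_T-\Psi_r$ and its derivative are bounded on the ball by $C\epsilon/\delta$ and $C\epsilon/\delta^2$. If $C_0$ is large, $(h,t)\mapsto(h,t)-A^{-1}\Psi_T(h,t)$ is therefore a contraction of the ball. Its fixed point lies within $C\epsilon/\delta$ of the center, is holomorphic in $(P,r)$, and agrees near $(F,0)$ with the solution in Lemma 2.

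The second derivative of $T$ between $Q_0$ and $Q$ is at most $C$, so (4.4) gives $|2I-r^2|\le C\epsilon^2/\delta^2$. This function vanishes to at least second order at $r=0$. Since $\Delta-\delta\ge\delta$, Schwarz's lemma gives $|2I/r^2-1|\le C\epsilon^2/\delta^4\le\frac12$ and $|2I-r^2|/|r|\le C\epsilon^2/\delta^3$. Thus $T^+=r(2I/r^2)^{1/2}$ is holomorphic and satisfies (4.5).

Start from $T_1$, for which $\epsilon_1\le C\Delta^5$ on $\Omega(\Delta)$ by (2.7), and use $\delta_k=2^{-k-1}\Delta$ at step $k$. The numbers $y_k=8C_0\epsilon_k/\delta_k^3$ satisfy $y_{k+1}\le y_k^2$, and $y_1\le1$ if $\Delta$ is small. Hence the claim applies at every step, and the lemma holds on $\Omega(\Delta/2)$. □

### 4.3. *Samples containing large observations.*

**PROOF OF LEMMA 4.** We first describe the weights, then bound $p_1$ below using resamples which contain each large observation exactly once. Put $\Lambda=-\sum\log(n\omega_i)$. On $E$, the moments of $Q$ up to order 6 are close to those of $F$. So the Gram matrix under $Q$ of the monomials of degree at most 3 has eigenvalues between $c$ and $C$.

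STEP 1. We show that $1/(n\omega_i)=1+\ell(X_i)$ for an affine function $\ell$, with gradient $\xi$ say, and that

$$\sup_{\mathcal X}|\ell|\le K\rho,\qquad\Lambda\le n'r^2/2+Z/4,\qquad\Lambda\le Cn|\xi|+Z/4.\tag{4.6}$$

If some feasible weights are all positive, then so are the optimal ones. Fixing their mean $\hat\mu\in M$ and using Lagrange multipliers gives the stated form, with $\ell(x)=\xi^T(x-\hat\mu)$ and

$$\sum\ell(X_i)/\{1+\ell(X_i)\}=0.\tag{4.7}$$

In case (i), let $\mu'=(n\mu_P-\sum_JX_i)/n'$ and $\chi(x)=(\mu'-\mu_P)^TV_P^{-1}(x-\mu_P)$. Then $P\chi=0$ and $|\chi|\le KZ/n$ on $\mathcal X$, so $(1+\chi)P$ is a probability measure with mean $\mu'$. Give weight $1/n$ to each large observation and distribute the remaining weight according to $(1+\chi)P$. These weights are positive and have mean $\mu_P\in M$. Since $Q\chi=\lambda P(u_P\chi)$ and $|\lambda|\le K\rho$,

$$\Lambda\le n'\{r^2/2-Q\log(1+\chi)\}\le n'r^2/2+K\rho Z.$$

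This gives the second inequality in (4.6), and shows that $\Lambda\le Kn\rho^2$. By (4.7),

$$\Lambda=nF_n\{\log(1+\ell)-\ell/(1+\ell)\}\ge cn\,Q\min(\ell^2,1).$$

As $\ell$ is affine, $Q\ell^2\ge\sup_{\mathcal X}\ell^2/K$. Hence $\min(\sup_{\mathcal X}\ell^2,1)\le K\rho^2$, which gives the first inequality. The third follows from $\Lambda\le n\xi^T(\bar X-\hat\mu)$, because $\bar X$ is bounded on $E$ and $M$ is compact.

In case (ii) we may assume that $\operatorname{var}X=1$. On $E$ there are observations of both signs, so positive feasible weights exist and $\ell(x)=\xi x$. Each term of (4.7) is less than 1. Therefore

$$\frac{\xi^2}{2(1+B|\xi|)}\le Q\frac{\ell^2}{1+\ell}\le Q\ell+\frac j{n'}\le K\rho|\xi|+\rho^2.$$

This excludes $B|\xi|\ge1$, and then gives $|\xi|\le K\rho$. It follows that $\Lambda\le n'Q\log(1+\ell)+Z/4$. Now $Q\log(1+\ell)\le|\xi|$, and by Jensen's inequality $Q\log(1+\ell)-D(Q|P)\le\log P(1+\ell)=0$. So (4.6) holds in this case too.

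STEP 2. Let $\nu\propto Q/(1+\ell)$ be $\hat F$ conditioned on $\mathcal X$, so that $\|\nu-F_B\|\le K\rho$. We find a probability measure $Q'$ within $K\rho$ of $\nu$, with the same first two moments as $Q$, such that

$$D(Q'|\nu)\le D(Q|\nu)-c|\xi|^6.\tag{4.8}$$

If $\xi=0$, take $Q'=Q$. Otherwise let $H$ be the residual of $(\xi^Tx/|\xi|)^3$ after projection in $L^2(Q)$ on the polynomials of degree at most 2. Then $QH^2\ge c$ and $|H|\le K$ on $\mathcal X$. Expanding the logarithm to third order and using (4.6), we get $Q\{H\log(1+\ell)\}\ge|\xi|^3QH^2/4$. Take $Q'=(1-|\xi|^3H/8)Q$. Then

$$D(Q'|\nu)-D(Q|\nu)=D(Q'|Q)-\tfrac18|\xi|^3Q\{H\log(1+\ell)\}\le\bigl(\tfrac1{64}-\tfrac1{32}\bigr)|\xi|^6QH^2,$$

which proves (4.8).

STEP 3. Let $W=\sum_{i\notin J}\omega_i$. A resample contains each index of $J$ exactly once with probability

$$(n!/n'!)\,W^{n'}\prod_{i\in J}\omega_i.\tag{4.9}$$

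Given this event, its other members form a sample of size $n'$ from $\nu$, with empirical distribution $Q^*$ say. For $\|Q^*-\nu\|\le1/K$, the event $T_0^*\ge T_0$ can be written as $G(Q^*)\ge G(Q)$, where $G$ depends only on the first two moments and satisfies the conditions of Lemma 2 at $\nu$.

To verify this in case (i), take $G$ to be $T_0^*$ minus its value at $Q^*=\nu$. The large observations change the first two moments by $O(\rho^2)$, so $G$ is tame and $\dot G_\nu=u_\nu+O(\rho)$. In case (ii), $T_0$ is an increasing function of $\bar X/\sqrt v$, where $v=F_nx^2\ge\frac12$. We may thus take $G$ to be

$$\frac{\bar X+(n'/n)(Q^*-Q)x}{\{1+(n'/n)(Q^*-Q)x^2/v\}^{1/2}}$$

minus its value at $Q^*=\nu$. By the Cauchy–Schwarz inequality, $|\bar X|\le K\rho+(jv/n)^{1/2}\le K\rho v$. So $G$ is tame, however large $v$ may be, and $\dot G_\nu=x-\mu_\nu+O(\rho)$.

We have $G(Q')=G(Q)=O(\rho)$. Apply Lemma 2(b) and (c) at the threshold $\max\{G(Q),0\}$, with $S=G(Q^*)$ on $\|Q^*-\nu\|\le1/K$ and $S=-\infty$ elsewhere. The conditional probability of $T_0^*\ge T_0$ is then at least

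$$\bar\Phi\bigl(\sqrt{n'}(w+K/n')\bigr)\ge n^{-1}\exp\{-n'D(Q'|\nu)\}.$$

Multiply this by (4.9), and use (4.8) together with

$$\exp\{-n'D(Q|\nu)\}=\prod_{i\notin J}\frac{n'\omega_i}W,\qquad\frac{n!\,(n')^{n'}}{n'!\,n^n}\ge e^{-j}.$$

Since $j\le Z/4$, the result is

$$\log(1/p_1)\le\Lambda-cn|\xi|^6+Z/4+\log n.\tag{4.10}$$

STEP 4. If $p_1\le\alpha$, then (4.6) and (4.10) give

$$\log(1/\alpha)\le\min(n'r^2/2,\ Cn|\xi|)-cn|\xi|^6+Z/2+\log n.$$

When $C|\xi|\ge a^2/4$, the lemma follows at once. Otherwise, since $\log(1/\alpha)\ge na^2/2$, the same inequality shows that $Z/2+\log n\ge na^2/4\ge cna^{12}$. Adding this to $n'r^2/2\ge\log(1/\alpha)-Z/2-\log n$ completes the proof. □
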